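# Convergence of finite-width two-layer networks using orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Robin, Scaman and Lelarge (2022) proved that a wide enough two-layer network satisfies a Kurdyka-Łojasiewicz inequality around its random initialization, and that gradient flow therefore brings its population loss below any prescribed precision. We give a short, self-contained proof of this result. One orthogonality argument shows that any dense sequence of hidden weights can fit the target with output weights of arbitrarily small norm. The inequality then follows from convexity in the output layer, and convergence from the divergence of $\int^\infty \mathrm dt/t$. The proof needs no teacher network, counting of neurons, tangent kernel or exit time. It also shows that the unspecified constant in the inequality can be taken equal to $2$.

## 1 Introduction

When a network of finite width is trained on a continuous data distribution, its tangent kernel has a null space, and arguments based on the smallest eigenvalue give nothing. Robin et al. (2022, Proposition 4.6) proved convergence to arbitrary precision in this regime nonetheless. Their paper labels no statement as a theorem. We take this proposition as its main result, since it is the paper's global convergence guarantee for neural networks and the statement extended in Robin et al. (2024). We prove both of its assertions in full. The paper's other case studies are independent of it and are not treated here.

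**Overview.** Consider the network $x\mapsto\sum_{i\le m}a_i\,\sigma(w_i\cdot x)$ and its quadratic loss $\mathcal L(w,a)$. Suppose that some output vector $b$ of very small norm fits the target at the initial hidden weights. Because $b$ is small, it still fits the target after the hidden weights have moved a long way. Because $\mathcal L$ is convex in $a$, the direction $b-a$ then decreases the loss throughout a large ball, wherever the loss is not already small. The main task is to find $b$.

**Context.** Earlier work constructs such a reference vector in two ways.

The first is matching. Robin et al. (2022, Appendix A.7) fix a teacher network by universal approximation and surround each teacher neuron by a basin. They show by a partition and union bounds that every basin receives many initial neurons, and then that a bounded displacement empties no basin. Hart et al. (2020, Theorem 2.4.5) also use matching, for approximation alone.

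The second is sampling. One represents the target as an integral of neurons and estimates the error of a Monte Carlo discretization (Rahimi and Recht, 2008). E et al. (2020) take this route for ReLU networks with targets in a reproducing kernel Hilbert space. Ji et al. (2021) take it for the logistic loss, with a further approximation step to reach general targets.

For the dynamics, Robin et al. (2022, 2024) follow Scaman et al. (2022). They stop the flow at an exit time, integrate one differential inequality for the path length and another for the loss, and finish by cases. A different argument, for discrete gradient descent, is due to Drews and Kohler (2023, Lemma 1). It combines a small reference vector, convexity in the output weights and an energy bound on the displacement. We use these three ideas too, and that lemma is the closest earlier work on the optimization side.

**Challenges.** The activation is only Lipschitz and non-polynomial, and the target need not have an integral representation. Matching handles this generality at the cost of the bookkeeping above. Sampling requires one to introduce a class of representable targets, prove that it is dense, and bound the discretization error. Both routes first build an intermediate approximant and then transfer it to the neurons actually drawn.

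**Contributions.** After the definitions of Sec. 2, we give two tools in Sec. 3. Proposition 3.2 produces $b$ directly on the given neurons, by a deterministic argument with no intermediate approximant. Proposition 3.3 turns a Kurdyka-Łojasiewicz inequality on a ball into convergence, without solving a differential inequality. We state and prove the main result in Sec. 4. The classical fact behind universal approximation is proved in the appendix, so only textbook analysis and probability are assumed.

## 2 Definitions for two-layer networks and gradient flows

Let $\mathcal D$ be a probability distribution on a compact set $\mathcal K\subseteq\mathbb R^d$. Write $\langle\cdot,\cdot\rangle_{\mathcal D}$ and $\|\cdot\|_{\mathcal D}$ for the inner product and norm of $L^2(\mathcal D)$. Norms without a subscript are Euclidean, and $\mathcal B(\theta_0,R)$ denotes a closed ball. As in Robin et al. (2022, footnote in Sec. 4.4), biases are carried by the input: one coordinate of $x$ is a non-zero constant on $\mathcal K$ (see Appendix A.1).

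Fix a Lipschitz non-polynomial map $\sigma:\mathbb R\to\mathbb R$ and a target $f^*\in L^2(\mathcal D)$, for instance any continuous function. The neuron with weight $v\in\mathbb R^d$ is $\phi_v:x\mapsto\sigma(v\cdot x)$. With $\Lambda=\operatorname{Lip}(\sigma)\sup_{x\in\mathcal K}\|x\|$, we have

$$\|\phi_v-\phi_{v'}\|_{\mathcal D}\le\Lambda\|v-v'\|.\tag{1}$$

**Definition 2.1 (Network, loss, initialization).** For $\theta=(w,a)\in\mathbb R^{m\times d}\times\mathbb R^m$, set

$$F(w,a)=\sum_{i=1}^m a_i\,\phi_{w_i},\qquad \mathcal L(\theta)=\|F(\theta)-f^*\|_{\mathcal D}^2 .$$

Under the initialization $\theta_0=(w^0,a^0)\sim\mathcal I_m$, all entries are independent centered Gaussians, of standard deviation $1$ in $w^0$ and $1/\sqrt m$ in $a^0$.

The loss is locally Lipschitz, and it is a convex quadratic function of $a$. Thus $\nabla_a\mathcal L$ exists everywhere, and $\|\nabla\mathcal L\|\ge\|\nabla_a\mathcal L\|$ wherever the full gradient exists.

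**Definition 2.2 (Gradient flow).** Let $\mathcal L\ge0$ be a locally Lipschitz function on a Euclidean space. A gradient flow of $\mathcal L$ is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ such that, for almost every $t$, $\mathcal L$ is differentiable at $\theta_t$ and $\partial_t\theta_t=-\nabla\mathcal L(\theta_t)$.

Along a flow, $t\mapsto\mathcal L(\theta_t)$ is locally absolutely continuous, with derivative $-\|\nabla\mathcal L(\theta_t)\|^2$ almost everywhere. The loss is therefore non-increasing. Integration and then Cauchy-Schwarz give the standard energy bounds

$$\int_0^t\|\nabla\mathcal L(\theta_s)\|^2\,\mathrm ds\le\mathcal L(\theta_0),\qquad \|\theta_t-\theta_0\|\le\sqrt{t\,\mathcal L(\theta_0)}.\tag{2}$$

## 3 Orthogonality and energy to obtain convergence

### 3.1 Context: universal approximation by duality

Cybenko (1989) proved universal approximation by showing that no non-zero functional annihilates every neuron. We need the following version of this fact.

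**Proposition 3.1 (Neurons have no common orthogonal vector).** *If $h\in L^2(\mathcal D)$ satisfies $\langle h,\phi_v\rangle_{\mathcal D}=0$ for all $v\in\mathbb R^d$, then $h=0$.*

The idea, due to Leshno et al. (1993), is to smooth $\sigma$ and differentiate in $v$, which shows that $h$ is orthogonal to all polynomials. The proof is in Appendix A.2.1.

### 3.2 Contribution: small output weights by duality

We run the duality argument in a larger space, which records the coefficients together with the function they produce.

**Proposition 3.2 (Approximation with small output weights).** *Let $(v_i)_{i\ge1}$ be a dense sequence in $\mathbb R^d$. For every $\eta>0$, there is a finitely supported real sequence $b$ such that*

$$\|b\|<\eta\qquad\text{and}\qquad\Big\|\sum_i b_i\,\phi_{v_i}-f^*\Big\|_{\mathcal D}<\eta .$$

*Proof.* Let $(e_i)$ be the canonical basis of $\ell^2$. Suppose that $(u,h)\in\ell^2\oplus L^2(\mathcal D)$ is orthogonal to every vector $(e_i,\phi_{v_i})$. Then

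$$\langle h,\phi_{v_i}\rangle_{\mathcal D}=-u_i\xrightarrow[i\to\infty]{}0 .$$

Every $v\in\mathbb R^d$ is the limit of a subsequence of $(v_i)$, so (1) gives $\langle h,\phi_v\rangle_{\mathcal D}=0$. By Proposition 3.1, $h=0$, and then $u=0$. The vectors $(e_i,\phi_{v_i})$ therefore span a dense subspace. Take a finite linear combination of them at distance less than $\eta$ from $(0,f^*)$. ∎

The underlying principle is standard in operator theory: a densely defined operator whose adjoint has domain $\{0\}$ has a dense graph. See Balazs et al. (2011) for the operators attached to a sequence in a Hilbert space. We do not know of an earlier use of this principle for the training of networks.

### 3.3 Contribution: convergence by a divergent integral

By (2), a flow moves a distance $O(\sqrt t)$ in time $t$. While the loss stays large, inequality (3) below forces it to decrease at a rate at least of order $1/t$. This rate is not integrable, so the loss cannot stay large.

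**Proposition 3.3 (Convergence from an inequality on a ball).** *For all $\varepsilon,c,M>0$, there are $R,\kappa>0$ with the following property. Let $\mathcal L\ge0$ be a locally Lipschitz function on a Euclidean space, and let $\mathcal L(\theta_0)\le M$. Assume that*

$$\|\nabla\mathcal L(\theta)\|\ge\frac{(\mathcal L(\theta)-\varepsilon)_+}{\|\theta-\theta_0\|+c}\tag{3}$$

*at every point of $\mathcal B(\theta_0,R)$ where $\mathcal L$ is differentiable. Then every gradient flow starting at $\theta_0$ satisfies*

$$\forall t\ge0,\qquad\mathcal L(\theta_t)\le2\varepsilon+\big(\mathcal L(\theta_0)^{-3}+\kappa t\big)^{-1/3}.$$

Here and below, the last term is read as $0$ if $\mathcal L(\theta_0)=0$.

*Proof.* Since $\int^\infty\mathrm dt/t$ diverges, we can choose $T$ such that

$$\int_0^T\frac{\varepsilon^2\,\mathrm dt}{(\sqrt{Mt}+c)^2}>M .$$

Set $R=\sqrt{MT}$ and $\kappa=6\varepsilon/(M^4T)$. By (2), $\|\theta_t-\theta_0\|\le\sqrt{Mt}\le R$ on $[0,T]$.

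Suppose that $\mathcal L(\theta_T)>2\varepsilon$. Monotonicity of the loss and (3) give $\|\nabla\mathcal L(\theta_t)\|\ge\varepsilon/(\sqrt{Mt}+c)$ for almost every $t\le T$. Then $\int_0^T\|\nabla\mathcal L(\theta_t)\|^2\,\mathrm dt>M$, contradicting (2). Hence $\mathcal L(\theta_T)\le2\varepsilon$.

The claimed bound needs checking only when $y=\mathcal L(\theta_t)-2\varepsilon$ is positive. In that case $t<T$ and $y+2\varepsilon\le\mathcal L(\theta_0)\le M$, so

$$y^{-3}-\mathcal L(\theta_0)^{-3}=\int_y^{\mathcal L(\theta_0)}\frac{3\,\mathrm ds}{s^4}\ge\frac{6\varepsilon}{M^4}\ge\kappa t .$$

Rearranging gives the bound. ∎

## 4 Case study: two-layer networks with quadratic loss

### 4.1 Kurdyka-Łojasiewicz inequality and convergence

**Proposition 4.1 (Main result).** *Let $\delta\in(0,1)$.*

*(a) Let $\varepsilon,R>0$. For all sufficiently large $m$, with probability at least $1-\delta$ over $\theta_0\sim\mathcal I_m$,*

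$$\forall\theta\in\mathcal B(\theta_0,R),\qquad\|\nabla_a\mathcal L(\theta)\|^2\ge\frac{(\mathcal L(\theta)-\varepsilon)_+^2}{(\|\theta-\theta_0\|+2)^2}.$$

*The same lower bound holds for $\|\nabla\mathcal L(\theta)\|^2$ wherever it is defined.*

*(b) Let $\varepsilon_0>0$. There is $\kappa>0$ such that, for all sufficiently large $m$, with probability at least $1-\delta$ over $\theta_0\sim\mathcal I_m$, every gradient flow starting at $\theta_0$ satisfies*

$$\forall t\ge0,\qquad\mathcal L(\theta_t)\le\varepsilon_0+\big(\mathcal L(\theta_0)^{-3}+\kappa t\big)^{-1/3}.$$

This contains Proposition 4.6 of Robin et al. (2022). There the target is continuous, and in place of $2$ stands a constant that may depend on the learning problem, on $\varepsilon$ and on $\delta$.

The plan is to apply Proposition 3.2 to the initial hidden weights. As in the original proof, we then test the gradient against a change of the output layer alone.

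*Proof of (a).* Let $\eta=\min\{1/2,\ \sqrt\varepsilon/(1+\Lambda R)\}$. Realize the rows of $w^0$ as the first $m$ terms of one infinite sequence of independent standard Gaussian vectors. Almost surely this sequence meets every ball with rational center and radius, so it is dense. Consider the events

$$A_m=\big\{\exists\, b\in\mathbb R^m:\ \|b\|<\eta,\ \ \|F(w^0,b)-f^*\|_{\mathcal D}<\eta\big\}.$$

They are open conditions on $w^0$, and they increase with $m$, since $b$ can be padded with zeros. Their union has probability one by Proposition 3.2, so $\mathbb P(A_m)\to1$. Also $\|a^0\|^2\to1$ in probability, by the law of large numbers. For all large $m$, with probability at least $1-\delta$, there is thus a vector $b$ as in $A_m$ with $\|a^0-b\|\le\frac32+\frac12=2$.

Let $\theta=(w,a)\in\mathcal B(\theta_0,R)$. By (1) and Cauchy-Schwarz,

$$\|F(w,b)-f^*\|_{\mathcal D}\le\eta+\Lambda\sum_i|b_i|\,\|w_i-w_i^0\|\le\eta\,(1+\Lambda R)\le\sqrt\varepsilon .$$

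So $\mathcal L(w,b)\le\varepsilon$, and convexity in the output weights gives

$$\mathcal L(\theta)-\varepsilon\le\mathcal L(w,a)-\mathcal L(w,b)\le\langle\nabla_a\mathcal L(\theta),\,a-b\rangle.\tag{4}$$

Since $\|a-b\|\le\|\theta-\theta_0\|+2$, Cauchy-Schwarz proves (a). ∎

*Proof of (b).* The weights $a_i^0$ are centered, have variance $1/m$, and are independent of each other and of $w^0$. Hence

$$\mathbb E\,\mathcal L(\theta_0)=\|f^*\|_{\mathcal D}^2+\mathbb E_{v\sim\mathcal N(0,I_d)}\|\phi_v\|_{\mathcal D}^2 ,$$

which is finite by (1) and does not depend on $m$. Markov's inequality gives $M>0$, independent of $m$, with $\mathbb P(\mathcal L(\theta_0)>M)\le\delta/2$.

Take $R$ and $\kappa$ from Proposition 3.3, with this $M$, $c=2$ and $\varepsilon=\varepsilon_0/2$. By (a), for all large $m$, inequality (3) holds on $\mathcal B(\theta_0,R)$ with probability at least $1-\delta/2$. Both hypotheses of Proposition 3.3 thus hold with probability at least $1-\delta$. ∎

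### 4.2 An explicit convergence speed

The proof of the main result is now complete. Its statement asks only for some $\kappa>0$, and the value supplied by Proposition 3.3 is very small. Inequality (4) also gives an explicit speed.

**Proposition 4.2 (Speed $2/t$).** *Let $\varepsilon_0>0$ and $\delta\in(0,1)$. For all sufficiently large $m$, with probability at least $1-\delta$, every gradient flow starting at $\theta_0\sim\mathcal I_m$ satisfies $\mathcal L(\theta_t)\le\varepsilon_0+2/t$ for all $t>0$.*

The idea is to follow the distance from the output weights to $b$. This is the continuous-time form of the argument of Drews and Kohler (2023, Lemma 1). The proof is in Appendix A.2.2.

## 5 Conclusion

The two-layer convergence result of Robin et al. (2022) follows from an orthogonality argument in $\ell^2\oplus L^2(\mathcal D)$, convexity of the output layer and the energy bounds of gradient flow. The Gaussian law of the hidden weights enters only through its full support and its finite second moment, so any law with these two properties can replace it. The argument gives no estimate of the required width. The original statement gives none either, although its proof yields one in terms of the chosen teacher network.

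## References

- P. Balazs, D. T. Stoeva and J.-P. Antoine (2011). Classification of general sequences by frame-related operators. arXiv:1009.1496.
- G. Cybenko (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems* 2, 303–314.
- S. Drews and M. Kohler (2023). Analysis of the expected $L_2$ error of an over-parametrized deep neural network estimate learned by gradient descent without regularization. arXiv:2311.14609.
- W. E, C. Ma and L. Wu (2020). A comparative analysis of optimization and generalization properties of two-layer neural network and random feature models under gradient descent dynamics. arXiv:1904.04326.
- A. G. Hart, J. L. Hook and J. H. P. Dawes (2020). Embedding and approximation theorems for echo state networks. arXiv:1908.05202.
- Z. Ji, J. D. Li and M. Telgarsky (2021). Early-stopped neural networks are consistent. arXiv:2106.05932.
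- M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.
- A. Rahimi and B. Recht (2008). Uniform approximation of functions with random bases. *Allerton Conference on Communication, Control, and Computing*.
- D. A. R. Robin, K. Scaman and M. Lelarge (2022). Convergence beyond the over-parameterized regime using Rayleigh quotients. *NeurIPS*. arXiv:2301.08117.
- D. A. R. Robin, K. Scaman and M. Lelarge (2024). Random sparse lifts: construction, analysis and convergence of finite sparse networks. *ICLR*. arXiv:2501.05930.
- K. Scaman, C. Malherbe and L. Dos Santos (2022). Convergence rates of non-convex stochastic gradient descent under a generic Łojasiewicz condition and local smoothness. *ICML*, PMLR 162, 19310–19327.

## A Appendix

### A.1 Details on the setting

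**Biases.** Some convention on biases is necessary. If $\sigma(0)=0$, $\mathcal D$ is the point mass at the origin and $f^*=1$, then $\mathcal L$ is constantly $1$ and the result fails.

Our proof uses the constant coordinate only in Proposition 3.1. Without that coordinate, let $\mathcal H\subseteq L^2(\mathcal D)$ be the closed span of the neurons. Proposition 3.1 holds for $h\in\mathcal H$ by definition. Working in $\ell^2\oplus\mathcal H$ then proves Propositions 3.2 and 4.1 for every $f^*\in\mathcal H$. Conversely, Proposition 4.1(b) for all $\varepsilon_0$ forces $f^*\in\mathcal H$. The proof thus covers every target for which the result is true, with or without biases.

**Scale of the initialization.** Robin et al. (2022) write $\mathcal N(0,1/\sqrt m)$ for the law of an output weight. The second parameter is a standard deviation, as their Appendix A.7 uses $\mathbb E[a_i^2]=1/m$. Definition 2.1 is the same initialization.

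### A.2 Deferred proofs

#### A.2.1 Proof of universal approximation in dual form (Proposition 3.1)

On $\mathcal K$, changing the entry of $v$ that multiplies the constant coordinate shifts $v\cdot x$ by an arbitrary constant. Hence $\mathbb E_{x\sim\mathcal D}[h(x)\,\sigma(v\cdot x-s)]=0$ for all $v\in\mathbb R^d$ and $s\in\mathbb R$. Integrating in $s$ against any $\rho\in C_c^\infty(\mathbb R)$ gives

$$\mathbb E_{x\sim\mathcal D}\big[h(x)\,(\sigma*\rho)(v\cdot x)\big]=0 .$$

For a multi-index $\alpha$ of order $k$, apply $\partial_v^\alpha$ at $v=0$ to obtain

$$(\sigma*\rho)^{(k)}(0)\ \mathbb E_{x\sim\mathcal D}\big[h(x)\,x^\alpha\big]=0 .$$

Both exchanges with the expectation are valid because $\mathcal K$ is compact, $h$ is integrable, $\sigma$ is continuous and $\sigma*\rho$ is smooth.

The first factor equals $\int\sigma(-s)\,\rho^{(k)}(s)\,\mathrm ds$. If it vanished for every $\rho$, the $k$-th distributional derivative of $\sigma$ would be zero, and $\sigma$ would be a polynomial. So $h$ is orthogonal to every monomial. Polynomials are dense in $C(\mathcal K)$ by the Weierstrass theorem, and hence in $L^2(\mathcal D)$. Therefore $h=0$. ∎

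#### A.2.2 Proof of the explicit speed (Proposition 4.2)

Take $M$ as in the proof of Proposition 4.1(b), and set $\varepsilon=\varepsilon_0/2$, $T=2/\varepsilon$ and $R=\sqrt{MT}$. Run the proof of Proposition 4.1(a) with $\delta/2$. For all large $m$, with probability at least $1-\delta$, we have $\mathcal L(\theta_0)\le M$, and (4) holds on $\mathcal B(\theta_0,R)$ for some $b$ with $\|a^0-b\|\le2$.

By (2), a flow $\theta_t=(w^t,a^t)$ stays in this ball up to time $T$. For almost every $t\le T$, inequality (4) reads

$$\mathcal L(\theta_t)-\varepsilon\le-\tfrac12\,\partial_t\|a^t-b\|^2 .$$

Integrating and using the monotonicity of the loss, we get for $t\le T$

$$t\,\big(\mathcal L(\theta_t)-\varepsilon\big)\le\tfrac12\|a^0-b\|^2\le2 .$$

Thus $\mathcal L(\theta_t)\le\varepsilon+2/t$ on $(0,T]$. For $t\ge T$, we have $\mathcal L(\theta_t)\le\mathcal L(\theta_T)\le2\varepsilon=\varepsilon_0$. ∎
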